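# A Parity Proof of Generic Heat-Flow Exit from Two-Hidden-Unit Restricted Boltzmann Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferudun proved that, for two hidden units, at least four visible units and fixed positive flip rates, bit-flip heat flow carries a generic binary restricted Boltzmann distribution out of the Zariski closure of the model at once. That proof rests on a sixteen-by-sixteen integer determinant and a generic-smoothness argument. We give a short proof that needs neither. For four visible units, the closure contains every nonzero vector supported on the even vertices of the cube. Each odd vertex is adjacent to exactly one of $0000$ and $1111$. These two facts, with the evident symmetries of the model, prevent the heat generator from being tangent to the closure. The proof covers every $n\ge4$ and every nonzero vector of nonnegative rates, and it can be checked by hand.

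## 1 The model, the flow, and the statement

A binary restricted Boltzmann machine (RBM) with $n$ visible and two hidden units has $3n+2$ parameters $\theta=(a_i,c_j,w_{ji})$. It assigns to $x\in\{0,1\}^n$ the mass

$$f_\theta(x)=\prod_{i=1}^n a_i^{x_i}\prod_{j=1}^2\Big(1+c_j\prod_{i=1}^n w_{ji}^{x_i}\Big).\tag{1}$$

For positive $\theta$, put $Z_\theta=\sum_xf_\theta(x)$ and $p_\theta=f_\theta/Z_\theta$. Write $\overline{\mathcal R}_{n,2}$ for the Euclidean closure of the set of these distributions, and $V_{n,2}$ for its Zariski closure in complex projective space. Heat flow with rates $\kappa_i\ge0$ is given by

$$(L_\kappa p)(x)=\sum_{i=1}^n\kappa_i\big(p(x\oplus e_i)-p(x)\big),\qquad T_t=\exp(tL_\kappa).\tag{2}$$

**Theorem 1.** *Let $n\ge4$, and let $\kappa$ be a nonzero vector of nonnegative rates. There is a nonzero real polynomial $Q_\kappa$ in the $3n+2$ parameters with the following property. If $\theta$ is positive and $Q_\kappa(\theta)\ne0$, then for some $\varepsilon_\theta>0$,*

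$$[T_tp_\theta]\notin V_{n,2}\qquad(0<t<\varepsilon_\theta).$$

*In particular, $T_tp_\theta\notin\overline{\mathcal R}_{n,2}$ for these $t$.*

This contains Ferudun's theorem [1, Theorem 1], which is stated for positive rates when $n\ge4$ and for nonzero nonnegative rates when $n=4$. Allowing some zero rates when $n>4$ is a minor extension that the method of [1] would also give. What is new here is the proof for four visible units.

The variety $V_{n,2}$ is the Hadamard square of a secant variety [2], and $V_{4,2}$ is a hypersurface of degree 110 [3]. The argument in [1] evaluates an integer Jacobian determinant, averages it over permutations of the coordinates, and passes to a generic smooth point of this hypersurface. We replace those steps by three short lemmas, using only a parameter count and the lowest term of a Taylor expansion. The final passage from four visible units to $n$ follows [1]. No result of these papers is assumed.

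## 2 Four visible units: equations and parity

Call a homogeneous complex polynomial $F$ in the coordinates $p(x)$ an *equation* if $F(f_\theta)=0$ for all positive $\theta$. Since $F(f_\theta)$ is a polynomial in $\theta$, it then vanishes for all complex $\theta$. By definition, $V_{n,2}$ is the common zero set of the equations.

From here until the proof of Theorem 1, let $n=4$. Call a vertex $x$ even or odd according to the parity of $|x|=\sum_ix_i$. Let $E\subset\mathbb C^{16}$ be the subspace of vectors that vanish at all odd vertices.

**Lemma 2.** *(a) There is a nonzero equation. (b) Every equation vanishes on $E$.*

*Proof.* (a) The sixteen polynomials $\lambda f_\theta(x)$ in the fifteen variables $(\lambda,\theta)$ satisfy a nonzero polynomial relation. Comparing powers of $\lambda$ shows that each homogeneous component of this relation is an equation.

(b) Write $s_i=1-2x_i\in\{\pm1\}$. For $\alpha,\beta\in\mathbb C^4$, consider

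$$g(x)=\tfrac12\big(e^{\alpha\cdot s}+e^{\beta\cdot s}\big)\big(1+(-1)^{|x|}\big).$$

This vector lies in $E$. It is also a scalar multiple of $f_\theta$, with

$$a_i=e^{-2\alpha_i},\qquad c_1=e^{\sum_i(\beta_i-\alpha_i)},\qquad w_{1i}=e^{2(\alpha_i-\beta_i)},\qquad c_2=1,\qquad w_{2i}=-1.$$

Hence every equation vanishes at $g$.

In the coordinates $s$, the even vertices are $\pm s^1,\dots,\pm s^4$, where

$$s^1=(1,1,1,1),\quad s^2=(1,1,-1,-1),\quad s^3=(1,-1,1,-1),\quad s^4=(1,-1,-1,1).$$

These four vectors are orthogonal, so they form a basis. The eight numbers $y_k=e^{\alpha\cdot s^k}$ and $z_k=e^{\beta\cdot s^k}$ can therefore be given arbitrary nonzero values.

The values of $g$ at $s^k$ and $-s^k$ are $y_k+z_k$ and $y_k^{-1}+z_k^{-1}$. To make them equal to prescribed nonzero numbers $u$ and $v$, take $y_k,z_k$ to be the roots of $X^2-uX+u/v$. Thus $g$ can be any vector of $E$ whose eight even entries are nonzero. Such vectors are dense in $E$. $\square$

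## 3 A one-way flip that is not tangent

For a linear operator $A$ and a homogeneous polynomial $F$, put

$$(D_AF)(p)=dF_p(Ap).$$

This polynomial is zero or homogeneous of the same degree as $F$. Call $A$ *tangent* if $D_AF$ is an equation whenever $F$ is one. Since $D_A$ is linear in $A$, the tangent operators form a vector space.

Let $\delta_x$ be the unit vector at $x$. Define eight *one-way flips* by

$$R_i^+\delta_x=(1-x_i)\,\delta_{x\oplus e_i},\qquad R_i^-\delta_x=x_i\,\delta_{x\oplus e_i}\qquad(1\le i\le4).$$

Then

$$L_\kappa=\sum_i\kappa_i\,(R_i^++R_i^--\mathrm{Id}).\tag{3}$$

**Lemma 3.** *At least one of the eight operators $R_i^\pm$ is not tangent.*

*Proof.* Let $q=\delta_{0000}+\delta_{1111}\in E$. The vectors

$$R_i^+q=\delta_{e_i},\qquad R_i^-q=\delta_{1111\oplus e_i}\tag{4}$$

are exactly the unit vectors at the eight odd vertices.

The *order* of a nonzero polynomial $F$ at $q$ is the least degree of a term of $F(q+h)$, viewed as a polynomial in $h$. By Lemma 2(a), we can choose a nonzero equation $F$ whose order $k$ at $q$ is as small as possible. Write

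$$F(q+h)=H(h)+(\text{terms of degree}>k),$$

where $H\ne0$ is homogeneous of degree $k$.

For $h\in E$, Lemma 2(b) gives $F(q+th)=0$ for all $t$, so $H(h)=0$. Thus the nonzero polynomial $H$ vanishes when all odd coordinates are set to zero. It must therefore involve the coordinate $h_y$ of some odd vertex $y$. In particular, $k\ge1$ and $\partial H/\partial h_y\ne0$.

By (4), some one-way flip $R$ satisfies $Rq=\delta_y$. The first partial derivatives of $F(q+h)$ have only terms of degree at least $k-1$, and $Rh$ is linear in $h$. Hence

$$(D_RF)(q+h)=dF_{q+h}(\delta_y)+dF_{q+h}(Rh)=\frac{\partial H}{\partial h_y}(h)+(\text{terms of degree}\ge k).$$

So $D_RF$ is nonzero and has order $k-1$ at $q$. By the minimality of $k$, it is not an equation. $\square$

## 4 From one-way flips to generic exit

**Lemma 4.** *For $n=4$ and $\kappa\ne0$, the operator $L_\kappa$ is not tangent.*

*Proof.* Let $M=\{f_\theta:\theta\in\mathbb C^{14}\}$, and call an invertible linear map $U$ a *symmetry* if $UM=M$. If $A$ is tangent and $U$ is a symmetry, then $UAU^{-1}$ is tangent. Indeed, for any equation $F$, the polynomial $F\circ U$ is also an equation, so

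$$(D_{UAU^{-1}}F)(Up)=dF_{Up}(UAp)=\big(D_A(F\circ U)\big)(p)=0\qquad(p\in M).$$

Suppose that $L_\kappa$ is tangent, and choose $i$ with $\kappa_i\ne0$. For $z\ne0$, let $U_z$ multiply the coordinate $p(x)$ by $z^{x_i}$. This is a symmetry, because it replaces $a_i$ by $za_i$ in (1). It conjugates $R_i^\pm$ to $z^{\pm1}R_i^\pm$ and commutes with the other one-way flips. By (3), the operator

$$U_zL_\kappa U_z^{-1}-L_\kappa=\kappa_i\big((z-1)R_i^++(z^{-1}-1)R_i^-\big)$$

is tangent. Taking $z=-1$ and $z=2$ shows that $R_i^++R_i^-$ and $2R_i^+-R_i^-$ are tangent. Hence so are $R_i^+$ and $R_i^-$.

Exchanging the visible coordinates $i$ and $j$ is also a symmetry, and it conjugates $R_i^\pm$ to $R_j^\pm$. All eight one-way flips are therefore tangent, contrary to Lemma 3. $\square$

*Proof of Theorem 1.* Let $n\ge4$, and relabel the visible units so that $\kappa_1>0$. Write $\kappa'$ and $\theta'$ for the rates and parameters that remain when the visible units $i>4$ are deleted. By Lemma 4, there is a four-visible equation $F$ such that

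$$(D_{L_{\kappa'}}F)(f_{\theta'})\quad\text{is a nonzero polynomial in }\theta'.\tag{5}$$

Let $G(p)$ be the value of $F$ on the restriction of $p$ to the face $x_5=\dots=x_n=0$. For $n=4$, this means $G=F$. The restriction of $f_\theta$ to this face is $f_{\theta'}$, so $G$ is an equation of the $n$-visible model. Put

$$P(\theta)=(D_{L_\kappa}G)(f_\theta).$$

If $a_i=w_{1i}=w_{2i}=1$ for all $i>4$, then $f_\theta$ does not depend on $x_5,\dots,x_n$. In that case $L_\kappa f_\theta$ restricts to $L_{\kappa'}f_{\theta'}$, and $P(\theta)$ is the polynomial in (5). Hence $P\ne0$.

Write $P=P_1+\sqrt{-1}\,P_2$ with real polynomials $P_1,P_2$, and let $Q_\kappa$ be one of the two that is nonzero. If $\theta$ is positive and $Q_\kappa(\theta)\ne0$, then $P(\theta)\ne0$. Since $G(f_\theta)=0$,

$$G(T_tp_\theta)=Z_\theta^{-\deg G}\big(tP(\theta)+O(t^2)\big)\ne0$$

for all sufficiently small $t>0$. As $G$ vanishes on $V_{n,2}$ and on $\overline{\mathcal R}_{n,2}$, the theorem follows. $\square$

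*Remark 5.* The second hidden unit is needed only in Lemma 2(b), where it supplies the factor $1+(-1)^{|x|}$. Some such input is necessary, since heat flow preserves the one-hidden-unit model [1, Proposition 2]. Complex parameters serve only to produce zeros of the equations, and the conclusion concerns positive parameters.

## 5 Scope and attribution

As in [1], the polynomial $Q_\kappa$ and the time $\varepsilon_\theta$ are not explicit, and nothing is claimed for fewer than four visible units or more than two hidden units. The determinant in [1] also exhibits a specific positive parameter at which the heat vector lies outside the range of the parameter derivative. Our proof gives no such parameter, and the theorem does not need one.

The theorem, the restriction to a four-dimensional face, and the closing Taylor expansion in time are due to Ferudun [1], who also uses coordinate permutations to handle unequal rates. The scaling and permutation symmetries of $V_{4,2}$ appear in [3]. Imposing a parity constraint with one complex-weighted hidden unit is a known device for neural-network quantum states [4, Section IV]. The choice of $E$ was suggested by the generic four-qubit normal form of Verstraete, Dehaene, De Moor and Verschelde [5], which is supported on the even vertices. The tangent operators make up the symmetry Lie algebra of the variety; see [6] for that notion. Lowering the order of an element of an ideal by a derivation is a standard technique for differential ideals; compare [7].

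The contribution of this note is to combine the inclusion in Lemma 2(b) with the observation (4), which removes the need for a determinant or a smoothness argument.
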